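# Exact Correction of Shared Measurement Error in Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blom et al. (2018) bounded the variance of measurement error from above, without knowing the causal graph and without excluding hidden confounders. We determine when the variance itself can be recovered. We consider generic linear models with arbitrary latent variables and cycles, in which variables measured by the same device share an unknown error variance. For every device exactly one of two things happens. Either its error variance is given by an explicit formula in the measured covariances, or the variance cannot be bounded away from zero and none of the device's variables can be shown to cause another variable. This reduces causal discovery under shared measurement error exactly to the error-free problem. For a single device we give a complete graphical criterion on maximal ancestral graphs. When the error variances differ between variables but are shared across experiments, $d+1$ generic experiments decide a conditional independence given $d$ noisy variables, and $d$ experiments do not. With Gaussian errors this also holds for arbitrary nonlinear mechanisms.

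## 1 INTRODUCTION

Constraint-based methods learn causal structure from conditional independences (Spirtes et al., 2000), and these independences are lost when the conditioning variables are measured with error. In this article we ask when the loss can be undone if neither the graph nor the size of the error is known.

Suppose that a drug raises the level of a hormone, which raises the heart rate, and that the hormone assay is noisy. Subtracting the right amount from the variance of the assay makes dose and heart rate independent given the hormone. However, a subtraction also works if the hormone has no effect at all and merely tracks a hidden mediator. The amount subtracted is then the error variance plus the hormone's own disturbance variance. Once latent variables are admitted, a successful correction appears to give only an upper bound on the error.

Blom et al. (2018) derive such a bound from tetrad constraints. They extend it to all variables by assuming that variables measured by one device have the same error variance. Under strong faithfulness they then obtain a test that answers dependent, independent or unknown. Sajadi (2026) develops related tests from an externally supplied bound.

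Exact results have required other assumptions. Kuroki and Pearl (2014) work with a given graph. Zhang et al. (2017) recover the equivalence class under equal error variances, if there are no hidden confounders and the graph has many leaves. Dai et al. (2022) use non-Gaussianity. Yang et al. (2024) allow confounders, but need a recoverable mixing matrix, which Gaussian data do not provide. Sethuraman and Fekri (2026) use an intervention of known variance on every variable.

We show that sharing an error variance is itself a source of identification, and we characterize everything that it identifies. Theorem 1 is the general result. Theorem 2 specializes it to a single device, the setting of Blom et al. Theorems 3 and 4 treat repeated experiments, including finite samples, and Theorem 5 treats nonlinear models.

The idea of combining data sets with the same noise has a precedent in the Frisch scheme, where it is used to find an exact linear relation (Guidorzi et al., 2008). Measuring the dimension of a model by the rank of its Jacobian is standard (Geiger et al., 2001).

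## 2 PRELIMINARIES

A causal graph $\mathcal G$ has directed and bidirected edges. Its nodes are $X_1,\dots,X_p$ and any finite number of latent variables. Directed cycles are allowed. A parameter $\theta$ lists the edge coefficients $\Lambda$ and the free entries of the disturbance covariance $\Omega$, with $I-\Lambda$ invertible and $\Omega$ positive definite. The covariance matrix $\Sigma_{\mathcal G}(\theta)$ of $X_1,\dots,X_p$ is the corresponding block of $(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}$.

Multiplying each $X_i$ by $s_i\ne0$ gives another parameter $\theta^s$ for the same graph, with
$$\Sigma_{\mathcal G}(\theta^s)=\operatorname{diag}(s)\,\Sigma_{\mathcal G}(\theta)\operatorname{diag}(s).\tag{1}$$

**Measurement error.** We observe $\tilde X_i=X_i+M_i$, where the errors are independent of each other and of all nodes. The variables are partitioned into *devices*. Variable $i$ belongs to device $b(i)$, and $\operatorname{var}(M_i)=m_{b(i)}>0$. With $D(m)=\operatorname{diag}(m_{b(1)},\dots,m_{b(p)})$, the measured covariance matrix is
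$$\tilde\Sigma=\Phi_{\mathcal G}(\theta,m):=\Sigma_{\mathcal G}(\theta)+D(m).$$
We call $(\mathcal G,\theta,m)$ an *explanation* of $\tilde\Sigma$. A pair $(\mathcal G,\theta)$ is an *error-free explanation* of $\Sigma_{\mathcal G}(\theta)$. For centered Gaussian variables, $\tilde\Sigma$ contains all the information in the data.

**Assumption 1 (Genericity).** The entries of $(\theta,m)$ are algebraically independent over $\mathbb Q$.

We call such parameters and explanations *generic*, and we use the same word for $\theta$ alone. Like faithfulness, the assumption removes a Lebesgue null set for each graph. Every competing explanation is held to the same standard, but its graph is unrestricted.

**Conditional independence.** For distinct $i,j\notin S$, let $f_{ij|S}(\Sigma)$ be the minor with rows $(i,S)$ and columns $(j,S)$. It vanishes exactly when the partial correlation does. It vanishes for all $\theta$ if and only if $S$ d-separates $i$ and $j$ (Spirtes et al., 1998). The same equivalence therefore holds at each generic $\theta$.

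**Constraints.** A *constraint* of a real vector or matrix $y$ is a polynomial with rational coefficients that vanishes at $y$. Let $T(y)$ be the orthogonal complement of the gradients at $y$ of all its constraints. For symmetric matrices we use the inner product $\operatorname{tr}(AB)$. We write $E_{ii}$ for the matrix with a single one in position $(i,i)$.

**Lemma 1.** *Let $\Phi,\Psi$ be rational maps with rational coefficients, defined on open sets. Let $x$ be generic, let $y=\Phi(x)$, and let $r$ be the maximal rank of $d\Phi$.*

1. *We have $\operatorname{im}d\Phi(x)=T(y)$ and $\dim T(y)=r=\operatorname{trdeg}\mathbb Q(y)$.*
2. *Suppose that $d\Psi$ has maximal rank $r$, attained at a point $x_0$ with $\Psi(x_0)=y$. Then there are generic points $x'$ arbitrarily close to $x_0$ with $\Psi(x')=y$.*

*Proof.* A minor of $d\Phi$ that is not identically zero is nonzero at $x$, so $d\Phi(x)$ has rank $r$. By the Jacobian criterion for algebraic independence, $r=\operatorname{trdeg}\mathbb Q(y)$. Every constraint $P$ of $y$ satisfies $P\circ\Phi\equiv0$, so $\operatorname{im}d\Phi(x)\subseteq T(y)$. Choose $r$ coordinates of $y$ as a transcendence basis. The minimal polynomials of the other coordinates, with denominators cleared, are constraints with linearly independent gradients. Hence $\dim T(y)\le r$, which proves part 1.

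Let $\Psi$ have $n$ arguments. Near $x_0$ its fiber over $y$ is a manifold of dimension $n-r$, on which some $n-r$ coordinates form a chart. Choose their values to be algebraically independent over the countable field $\mathbb Q(y)$. Almost every choice is. The resulting point has $\operatorname{trdeg}\mathbb Q(x')\ge r+(n-r)$, so it is generic. ∎

## 3 CAUSAL DISCOVERY UNDER SHARED ERROR

This section illustrates how a shared variance separates measurement error from disturbances, and introduces the rival model that must be ruled out.

### 3.1 MOTIVATIONAL EXAMPLE

Let the chain $X_1\to X_2\to X_3\to X_4$ be measured by one device, and put
$$u_2=\tilde\Sigma_{22}-\frac{\tilde\Sigma_{12}\tilde\Sigma_{23}}{\tilde\Sigma_{13}},\qquad u_3=\tilde\Sigma_{33}-\frac{\tilde\Sigma_{23}\tilde\Sigma_{34}}{\tilde\Sigma_{24}}.$$
These are the adjustments that restore $X_1\perp\!\!\!\perp X_3\mid X_2$ and $X_2\perp\!\!\!\perp X_4\mid X_3$. Both equal $m$.

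Suppose instead that the chain runs through latent variables $L_i$, and that $X_i$ is a child of $L_i$ with disturbance variance $\tau_i$. Then $u_2=m+\tau_2$ and $u_3=m+\tau_3$. Each is only an upper bound, and generically they differ. The equality $u_2=u_3$ therefore excludes this rival. We will see that it excludes every generic rival with a different error variance.

### 3.2 PROXY GRAPHS

For $U\subseteq\{1,\dots,p\}$ we define the *proxy graph* $\mathcal G^U$ as follows. For each $i\in U$, rename the node $X_i$ as a latent node $L_i$, and add a new node $X_i$ whose only edge is $L_i\to X_i$. If the new coefficients are $a_i\neq0$ and the new disturbance variances are $\tau_i$, then
$$\Sigma_{\mathcal G^U}(\theta,a,\tau)=\Sigma_{\mathcal G}(\theta^a)+\sum_{i\in U}\tau_iE_{ii},\tag{2}$$
where $a_i=1$ outside $U$.

In $\mathcal G^U$ the variables in $U$ cause nothing. For $i\notin U$ and $l\ne i$, the variable $X_i$ is an ancestor of $X_l$ in $\mathcal G^U$ if and only if it is one in $\mathcal G$.

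## 4 EXACT ERROR DETECTION

Rescaling a true variable keeps a causal model inside its class, but it does not rescale the measurement error. Lemma 2 turns this into a formula in which the graph does not appear.

**Lemma 2.** *Let $(\mathcal G,\theta,m)$ be a generic explanation of $\tilde\Sigma$. Let $P$ be a constraint of $\tilde\Sigma$ and let $N=\nabla P(\tilde\Sigma)$. Whenever $N_{ii}\ne0$,*
$$m_{b(i)}=\frac{(N\tilde\Sigma)_{ii}}{N_{ii}}.\tag{3}$$

*Proof.* Write $\Sigma=\Sigma_{\mathcal G}(\theta)$. Genericity gives $P\circ\Phi_{\mathcal G}\equiv0$, so by (1),
$$P\big(\operatorname{diag}(s)\,\Sigma\operatorname{diag}(s)+D(m)\big)=0$$
for all $s$. Differentiating in $s_i$ at $s=(1,\dots,1)$ gives $(N\Sigma)_{ii}=0$. Now substitute $\Sigma=\tilde\Sigma-D(m)$. ∎

In the example, the constraint $\tilde\Sigma_{13}\tilde\Sigma_{24}(u_2-u_3)=0$ gives $m=u_2$.

We call a device *calibrated* if (3) applies to one of its variables, that is, if $E_{ii}\notin T(\tilde\Sigma)$ for some variable $i$ on it. Let $U$ be the set of variables on the other devices. Let $\Sigma^\circ$ be obtained from $\tilde\Sigma$ by subtracting, for each calibrated device, the value (3) from the variances of all its variables. Both $U$ and $\Sigma^\circ$ are determined by $\tilde\Sigma$. Theorem 1 shows that this correction is the best possible.

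**Theorem 1.** *Let $(\mathcal G,\theta,m)$ be any generic explanation of $\tilde\Sigma$.*

1. *The error variance of a calibrated device is given by (3), and is the same in all generic explanations.*
2. *Choose any $v_j\in(0,m_j)$ for each uncalibrated device $j$. Then $\tilde\Sigma$ has generic explanations with graph $\mathcal G^U$ whose error variances on these devices are arbitrarily close to the $v_j$.*
3. *$\Sigma^\circ$ has a generic error-free explanation with graph $\mathcal G^U$. Conversely, if $\Sigma^\circ$ has a generic error-free explanation with graph $\mathcal H$, then $\tilde\Sigma$ has a generic explanation with graph $\mathcal H$.*

*Proof.* Part 1 is Lemma 2. Parts 2 and 3 follow by comparing Jacobian ranks and applying Lemma 1; see Supplement A. ∎

**Corollary 1.** *Let $l\ne i$. If $i\in U$, there is a generic explanation of $\tilde\Sigma$ in which $X_i$ is not an ancestor of $X_l$. If $i\notin U$, then $X_i$ is an ancestor of $X_l$ in all generic explanations of $\tilde\Sigma$ if and only if it is one in all generic error-free explanations of $\Sigma^\circ$. The latter equivalence also holds for being a non-ancestor.*

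*Proof.* Combine parts 2 and 3 with the ancestral relations of proxy graphs. ∎

Thus any rule that is sound and complete for causal relations in error-free data becomes sound and complete for noisy data, for causes outside $U$, when it is applied to $\Sigma^\circ$. For an uncalibrated device, the closure of the set of possible error variances is an interval starting at zero, so an upper bound is all that can be learned. If no variance is shared, then every $E_{ii}$ lies in $\operatorname{im}d\Phi_{\mathcal G}$ and no device is calibrated.

**Remark 1.** By Lemma 1, $T(\tilde\Sigma)=\operatorname{im}d\Phi_{\mathcal G}(\theta,m)$. Calibration therefore depends only on the graph and the partition. It can be decided in randomized polynomial time by evaluating Jacobian ranks at a random point.

**Remark 2.** Part 2 does not depend on our particular notion of genericity. If any further null set of parameters is excluded for $\mathcal G^U$, a rival explanation with that graph still exists for almost every true parameter. This is also proved in Supplement A.

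## 5 A SINGLE DEVICE

In this section all variables share one variance, so $\tilde\Sigma=\Sigma+mI$. We show how to find $m$ from partial correlations, and we translate calibration into a graphical condition.

Call $(i,j\mid S)$ a *minimal separation* if $S\neq\emptyset$ d-separates $i$ and $j$ and no proper subset of $S$ does. Give each endpoint a label. The label of $i$ is $k$ if $k$ is the only member of $S$ that is marginally d-connected to $i$. Otherwise the label is $i$ itself. The *signature* of the separation consists of $S$ and the set of its two labels.

The second part of Theorem 2 concerns maximal ancestral graphs (MAGs) without undirected edges, which represent independence models with hidden confounders (Richardson and Spirtes, 2002). In such a graph any two nodes are joined by at most one edge, and any two nonadjacent nodes can be d-separated.

**Theorem 2.** *Let $(\mathcal G,\theta,m)$ be a generic explanation of $\tilde\Sigma$ with one device.*

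1. *Suppose that two minors $f_{ij|S}$ and $f_{i'j'|S'}$ vanish at $\tilde\Sigma-uI$, and that the diagonals of their gradients there are linearly independent. Then $u=m$.*
2. *If $\mathcal G$ is a MAG on $X_1,\dots,X_p$, the following are equivalent:*
   - *(a) the device is calibrated;*
   - *(b) $\mathcal G$ has two minimal separations with different signatures;*
   - *(c) the condition in part 1 holds for some $u$.*

*Proof.* See Supplement B. ∎

Only the true graph is assumed to be a MAG; its rivals remain arbitrary. If (b) holds, the error-free covariance matrix is recovered exactly, and FCI returns the same partial ancestral graph as it would without error (Zhang, 2008). If (b) fails, the data have a generic explanation in which no $X_i$ causes another.

The derivative of $f_{ij|S}$ with respect to $\Sigma_{kk}$ is $f_{ij|S\setminus\{k\}}$ for $k\in S$, and zero otherwise. This gives a simple special case of part 1, valid for every graph.

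**Corollary 2.** *Suppose that $\tilde\Sigma-uI$ is positive definite and has two vanishing partial correlations whose conditioning sets are nonempty, minimal and different. Then $u=m$.*

*Proof.* The diagonals of the two gradients have different nonempty supports. ∎

If suitable separations of size at most $d$ exist, one finds $m$ by comparing the roots of $O(p^{d+2})$ polynomials $u\mapsto f_{ij|S}(\tilde\Sigma-uI)$, each of degree at most $d$.

The chain of four variables satisfies (b). So does the graph with two parents and three common children, although it has only one nonempty minimal separating set. The chain of three variables does not, and neither does one parent with any number of children.

## 6 REPEATED EXPERIMENTS

We now let each variable have its own error variance, which stays the same across $K$ experiments:
$$\tilde\Sigma^e=\Sigma^e+\operatorname{diag}(m),\qquad e=1,\dots,K.$$
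This is a special case of Section 2. Take $K$ disjoint copies of the graph, each with its own parameters, and put the copies of $X_i$ on device $i$. All covariance matrices are then block diagonal.

**Theorem 3.**

1. *Under Assumption 1, if $K\ge p+1$, each block of $\Sigma^\circ$ has exactly the same constraints as the corresponding $\Sigma^e$.*
2. *Fix any covariance matrices $\Gamma^1,\dots,\Gamma^K$ and any $m$, and let $\Sigma^e=t_e\Gamma^e$. For almost every $t\in(0,\infty)^K$ the following holds whenever $K\ge|S|+1$. If some $u$ satisfies*
$$f_{ij|S}\big(\tilde\Sigma^e-\operatorname{diag}(u)\big)=0\quad\text{for all }e,\tag{4}$$
*then $f_{ij|S}(\Sigma^e)=0$ for at least one $e$.*
3. *Let $K\le|S|$ and $p=|S|+2$. There is a nonempty open set of tuples $(\tilde\Sigma^e)$, each of which has one explanation with $f_{ij|S}(\Sigma^e)=0$ for all $e$ and another with $f_{ij|S}(\Sigma^e)\ne0$ for all $e$.*

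*Proof.* For part 2, let $\mathbb F$ be the countable field generated by $m$ and the entries of the $\Gamma^e$. Almost every $t$ is algebraically independent over $\mathbb F$. Suppose that (4) holds and that every $f_{ij|S}(\Gamma^e)$ is nonzero. Then $t_e$ is a root of the polynomial
$$z\mapsto f_{ij|S}\big(z\Gamma^e+\operatorname{diag}(m-u)\big).$$
Its leading coefficient is $f_{ij|S}(\Gamma^e)$, and all its coefficients lie in $\mathbb F(u_S)$. Every $t_e$ is thus algebraic over $\mathbb F(u_S)$, which forces $K\le|S|$. Parts 1 and 3 are proved in Supplement C. ∎

Part 1 says that $p+1$ experiments restore all equality constraints of the true model, including tetrad and Verma constraints.

Part 2 asks only that the overall signal strength varies generically; the edge coefficients may stay fixed. If the experiments are faithful to a common graph, then (4) is solvable if and only if $S$ d-separates $i$ and $j$, since in that case $u=m$ is a solution. This test needs no bound on the error and no strong faithfulness, and it never answers unknown. For Local Causal Discovery (Cooper, 1997), which conditions on one variable, two experiments suffice.

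The test also tolerates estimation error.

**Theorem 4.** *Fix $d,\kappa,\nu\ge1$. There are constants $c,C>0$, depending only on these numbers, with the following property. In part 2 of Theorem 3, suppose that:*

- *$m$ and the entries of the $\Gamma^e$ are bounded by $\kappa$ in absolute value;*
- *the $t_e$ are independent, with densities on $[1,2]$ bounded by $\nu$;*
- *for some $\lambda\in(0,1]$ and every $(i,j\mid S)$ with $|S|\le d$, either $f_{ij|S}(\Gamma^e)=0$ for all $e$, or $|f_{ij|S}(\Gamma^e)|\ge\lambda$ for all $e$.*

*If $K\ge C\log(p/(\lambda\alpha))$, then with probability at least $1-\alpha$ over $t$, a grid search decides all these statements correctly from any estimates of the $\tilde\Sigma^e$ with entrywise error at most $c\lambda$.*

*Proof.* See Supplement D. ∎

For Gaussian data, $O(\lambda^{-2}\log(pK/\alpha))$ samples per experiment give this accuracy with probability $1-\alpha$. For fixed $d$ the search takes time polynomial in $p$, $K$ and $1/\lambda$. The margin $\lambda$ only has to dominate the sampling error, and the measurement error may be as large as the signal.

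## 7 NONLINEAR MODELS

In this section the errors are Gaussian and the true variables have an arbitrary distribution. Write $X_i=s_iZ_i$, where the law of $Z$ is fixed and the scales $s_i$ are positive. In repeated experiments, each experiment has its own law and its own scales.

A vector $u\ge0$ is *admissible* if $\tilde X$ has the law of $X^u+M'$ for some random vector $X^u$ and an independent $M'\sim\mathcal N(0,D(u))$. The law of $\tilde X$ determines the admissible vectors and the law of each $X^u$. The true vector $m$ is admissible.

**Theorem 5.** *Fix any law of $Z$ and any $m$. For almost every $s$, the following statements hold for all admissible $u$.*

1. *With one device, suppose that $X^u_i\perp\!\!\!\perp X^u_j\mid X^u_S$ and $X^u_{i'}\perp\!\!\!\perp X^u_{j'}\mid X^u_{S'}$, where $S\cap S'=\emptyset$ and both pairs are marginally dependent. Then $u=m$.*
2. *With $K\ge|S|+1$ experiments, suppose that $X^u_i\perp\!\!\!\perp X^u_j\mid X^u_S$ in every experiment. Then $X_i\perp\!\!\!\perp X_j\mid X_S$ in at least one experiment.*

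*Proof.* The adjustments that create a spurious independence lie in a countable union of hypersurfaces, and the claims follow by counting dimensions; see Supplement E. ∎

Suppose the experiments are Markov and faithful to a common acyclic graph, possibly with hidden confounders. Then $S$ d-separates $i$ and $j$ if and only if some admissible $u$ produces the independence in all experiments, provided $K\ge|S|+1$. In particular, $p-1$ experiments identify the partial ancestral graph. No assumption is made on the form of the mechanisms. By part 3 of Theorem 3, the number $|S|+1$ cannot be lowered.

## 8 CONCLUSION

In generic linear models, a shared error variance is identified exactly when some constraint on the measured covariances depends on the variance of one of the device's variables. Otherwise only an upper bound is available, and those variables cannot be shown to be causes. Removing the identified variances leaves an error-free problem with the same identifiable causal relations.

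The results have limits. They rely on error variances being shared while mechanisms vary generically, since a childless variable's disturbance that is itself shared acts just like measurement error. Our graphical criterion covers one device and MAGs; in other cases calibration is a rank computation. Theorem 5 concerns population distributions, and we have not evaluated the procedures on data.

# SUPPLEMENT

## A Proof of Theorem 1

Put $r=\dim T(\tilde\Sigma)$ and $\Delta_U=\operatorname{span}\{E_{ii}:i\in U\}$. The differential $d\Phi_{\mathcal G}$ does not depend on $m$, so we write it as $d\Phi_{\mathcal G}(\theta)$. By Lemma 1 and the definition of $U$,
$$\Delta_U\subseteq T(\tilde\Sigma)=\operatorname{im}d\Phi_{\mathcal G}(\theta).\tag{5}$$

**Part 2.** Set $v_j=m_j$ on the calibrated devices. Let $x_0=(\theta,a,\tau,v)$ be the parameter of $\mathcal G^U$ with $a_i=1$ and $\tau_i=m_{b(i)}-v_{b(i)}>0$ for $i\in U$. Then $\Phi_{\mathcal G^U}(x_0)=\tilde\Sigma$.

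The dimension of $\operatorname{im}d\Phi_{\mathcal G}(\vartheta)+\Delta_U$ is the rank of a matrix of rational functions of $\vartheta$. It is therefore maximal at the generic point $\theta$, where it equals $r$ by (5). By (2), the image of $d\Phi_{\mathcal G^U}$ at any point lies in a space of this form. At $x_0$ it contains $\operatorname{im}d\Phi_{\mathcal G}(\theta)$. Hence $d\Phi_{\mathcal G^U}$ has maximal rank $r$, attained at $x_0$. Lemma 1 gives generic explanations arbitrarily close to $x_0$.

**Part 3.** Let $(\theta',a',\tau',m')$ be one of these generic parameters. By part 1, $m'$ agrees with $m$ on the calibrated devices. Therefore
$$\Sigma^\circ=\Sigma_{\mathcal G^U}(\theta',a',\tau''),\qquad \tau''_i=\tau'_i+m'_{b(i)}\quad(i\in U).$$
The entries of $(\theta',a',\tau'')$ are again algebraically independent. This proves the first claim.

The differential of (2) does not depend on $\tau$. Lemma 1 therefore gives
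$$\Delta_U\subseteq T(\Sigma^\circ),\qquad T(\Sigma^\circ)+\operatorname{im}D=T(\tilde\Sigma).\tag{6}$$

Now let $\Sigma^\circ=\Sigma_{\mathcal H}(\eta)$ with $\eta$ generic, so that $\operatorname{im}d\Sigma_{\mathcal H}(\eta)=T(\Sigma^\circ)$. Extend $\Phi_{\mathcal H}$ to all real $m$. Let $m^\circ$ equal $m$ on the calibrated devices and zero on the others. Then $\Phi_{\mathcal H}(\eta,m^\circ)=\tilde\Sigma$. By (6) the differential at this point has rank $r$, which is maximal because $\eta$ is generic. The fiber through $(\eta,m^\circ)$ is thus locally a manifold with tangent space $\ker d\Phi_{\mathcal H}$.

By (6), $\sum_{i\in U}E_{ii}\in\operatorname{im}d\Sigma_{\mathcal H}(\eta)$. The kernel therefore contains a vector whose $m$-component is one on the uncalibrated devices and zero on the others. Moving a little along the fiber in this direction gives a point at which all error variances are positive and the rank is still $r$. Lemma 1 gives a generic explanation near that point. ∎

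**Proof of Remark 2.** Near $x_0$, the map $\Phi_{\mathcal G^U}$ is a submersion onto an $r$-dimensional manifold $\mathcal W$. With $a$ and $\tau$ as in $x_0$,
$$\Phi_{\mathcal G}(\vartheta,\mu)=\Phi_{\mathcal G^U}(\vartheta,a,\tau,\mu-m+v).$$
So near $(\theta,m)$, the map $\Phi_{\mathcal G}$ is also a submersion into $\mathcal W$. By Fubini's theorem, almost every point of $\mathcal W$ has a preimage near $x_0$ outside the excluded null set. The remaining points have a null preimage under $\Phi_{\mathcal G}$. Countably many such neighborhoods cover the generic parameters. ∎

## B Proof of Theorem 2

Write $\Sigma=\Sigma_{\mathcal G}(\theta)$.

**Part 1.** A derivation of the field $\mathbb R$ can be prescribed arbitrarily on an algebraically independent set (Lang, 2002, Chapter VIII, §5). For each $k$, choose a derivation $\partial_k$ with $\partial_km=0$ and with $\partial_k\theta$ equal to the derivative of $\theta^s$ in $s_k$ at $s=(1,\dots,1)$. By (1) and the chain rule, $\partial_k\Sigma=E_{kk}\Sigma+\Sigma E_{kk}$.

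Let $f$ be a minor that vanishes at $\tilde\Sigma-uI=\Sigma+(m-u)I$, and let $F$ be its gradient there. Applying $\partial_k$ to this equation gives
$$2(F\Sigma)_{kk}=\operatorname{tr}(F)\,\partial_ku.$$
Rescaling row and column $k$ multiplies a minor by a power of the scale, so it preserves the zeros of $f$. Differentiating in the scale gives $(F(\tilde\Sigma-uI))_{kk}=0$, that is, $(F\Sigma)_{kk}=(u-m)F_{kk}$. Hence
$$2(u-m)F_{kk}=\operatorname{tr}(F)\,\partial_ku\qquad\text{for all }k.$$
If $u\ne m$, the diagonal of every such $F$ is a multiple of the single vector $(\partial_1u,\dots,\partial_pu)$. This proves part 1.

**Part 2.** Let $R=\{\operatorname{diag}N:N\perp T(\Sigma)\}\subseteq\mathbb R^p$, and let $\Delta$ be the space of diagonal matrices. By linear algebra,
$$\dim R=\dim(T(\Sigma)+\Delta)-\dim T(\Sigma).$$

*The device is calibrated if and only if $\dim R\ge2$.* By Lemma 1, $T(\tilde\Sigma)=T(\Sigma)+\mathbb RI$. If $\dim R\ge2$, this space cannot contain $\Delta$, so the device is calibrated. Conversely, if it is calibrated, then (3) gives $\mathbb Q(\tilde\Sigma)=\mathbb Q(\Sigma,m)$. Hence $\dim T(\tilde\Sigma)=\dim T(\Sigma)+1$. Since $T(\tilde\Sigma)$ still does not contain $\Delta$, we get $\dim R\ge2$.

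*(c) implies (a).* By part 1 we have $u=m$. The two minors are then constraints of $\Sigma$, so $\dim R\ge2$.

For the other implications we need three facts.

First, $f_{ij|S}=\det\Sigma_{SS}\,(\Sigma_{ij}-\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Sj})$. At a zero of $f_{ij|S}$, the diagonal of its gradient vanishes outside $S$, and on $S$ it equals
$$\det\Sigma_{SS}\cdot\beta_i\circ\beta_j,\qquad \beta_x:=\Sigma_{SS}^{-1}\Sigma_{Sx},\tag{7}$$
where $\circ$ is the entrywise product. Its $k$-th entry is also $f_{ij|S\setminus\{k\}}$. For a minimal separation its support is therefore exactly $S$.

Second, at $\Lambda=0$, $\Omega=I$ we have $d\Sigma=d\Omega+d\Lambda+d\Lambda^T$. Since each pair of nodes carries at most one edge, the variances and the covariances of adjacent pairs have an invertible Jacobian there. These entries of $\Sigma$ are thus algebraically independent. In particular, the codimension of $T(\Sigma)$ is the number of nonadjacent pairs.

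Third, choose an inclusion-minimal separating set $S_{ij}$, possibly empty, for each nonadjacent pair. At the identity matrix, $df_{ij|S_{ij}}=d\Sigma_{ij}$. The gradients of these minors are linearly independent there, and hence also at $\Sigma_{\mathcal G}(\theta)$ for generic $\theta$. By the second fact they span $T(\Sigma)^\perp$. So $R$ is spanned by the vectors (7) of the minimal separations.

*(a) implies (b).* If an endpoint $i$ has label $k\in S$, then $\Sigma_{Si}$ is a multiple of the $k$-th unit vector, so the direction of $\beta_i$ depends only on $S$ and $k$. The signature thus determines the direction of (7). If there is at most one signature, then $\dim R\le1$.

*(b) implies (c).* Suppose that (c) fails. Taking $u=m$, we see that the vectors (7) of all minimal separations are proportional. We show that all signatures agree.

Comparing supports, all minimal separations use the same set $S$. Let $k\in S$ and let $x$ be nonadjacent to $k$. An inclusion-minimal separating set for $k$ and $x$ does not contain $k$. It is therefore not $S$, so it is empty, and $\Sigma_{kx}=0$. By the second fact, the nonzero entries $\Sigma_{kx}$ with $k\in S$, taken up to symmetry, are algebraically independent.

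Consider minimal separations $(i,j\mid S)$ and $(i',j'\mid S)$ with $\{i,j\}\ne\{i',j'\}$. Call an endpoint $x$ *free* if it is its own label. Since $\beta_x\neq0$, this means that $\Sigma_{Sx}$ has at least two nonzero entries. Proportionality gives
$$\Sigma_{Si}\ \propto\ \Sigma_{SS}\,(\beta_{i'}\circ\beta_{j'}/\beta_j),$$
with entrywise division. If $i$ were free and not in $\{i',j'\}$, the ratio of two nonzero entries of $\Sigma_{Si}$ would be a rational function of entries $\Sigma_{kx}$ with $k\in S$ and $x\ne i$. This contradicts algebraic independence. By symmetry, every free endpoint belongs to both pairs. There are two cases.

- Some endpoint is free, say $i=i'$. Then $j\ne j'$, so neither of these is free. Cancelling $\beta_i$ gives $\Sigma_{Sj}\propto\Sigma_{Sj'}$, so $j$ and $j'$ have the same label.
- No endpoint is free. Every member of a minimal separating set is an ancestor of an endpoint (Tian et al., 1998, applied after replacing bidirected edges by latent parents). It is thus marginally d-connected to that endpoint, and so is its label. Both label sets equal $S$.

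In both cases the signatures agree, so (b) fails. ∎

## C Proof of Theorem 3

**Part 1.** Let $R_e=\{\operatorname{diag}N:N\perp T(\Sigma^e)\}\subseteq\mathbb R^p$. A block diagonal matrix with blocks $N^e\perp T(\Sigma^e)$ is orthogonal to $T(\tilde\Sigma)$ whenever $\sum_e\operatorname{diag}N^e=0$.

Since $K>p$, there is an $e$ with $R_e\subseteq R_1+\dots+R_{e-1}$. Every vector in $R_e$ is then the diagonal of block $e$ of such a matrix. If device $i$ is uncalibrated, all vectors in $R_e$ must therefore vanish in coordinate $i$. This means that $E_{ii}\in T(\Sigma^e)$.

Let $\mathcal G$ now denote the graph of one experiment, and $U$ its uncalibrated variables. The rank argument of Supplement A shows that $d\Sigma_{\mathcal G^U}$ and $d\Sigma_{\mathcal G}$ have the same maximal rank.

By Theorem 1, each block of $\Sigma^\circ$ is the image of a generic parameter of $\mathcal G^U$. Its constraints vanish on the whole model of $\mathcal G^U$. Taking $a=1$ and $\tau\to0$ in (2), they also vanish at the corresponding true covariance matrix. The two sets of constraints are thus nested prime ideals. By Lemma 1 they have the same dimension, so they are equal.

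**Part 3.** The positive definite matrices with $f_{ij|S}=0$ form a smooth hypersurface. It is the model of a graph that is complete on $S$ and has edges from $S$ to $i$ and to $j$. The vectors $\beta_i$ and $\beta_j$ are edge coefficients and can be chosen freely. Since $K\le|S|$, we can choose $\Sigma^1,\dots,\Sigma^K$ on the hypersurface whose vectors (7) are linearly independent.

Consider the map $(\Sigma^1,\dots,\Sigma^K,m)\mapsto(\tilde\Sigma^e)_e$, with each $\Sigma^e$ restricted to the hypersurface. A tuple orthogonal to the image of its differential has the form $(c_e\nabla f_{ij|S}(\Sigma^e))_e$, with diagonals summing to zero. This forces every $c_e=0$. The map is thus a submersion at our point, and its image contains an open set.

Shrink this set so that $f_{ij|S}(\tilde\Sigma^e)\ne0$ for all $e$. For any tuple in it and sufficiently small $m'>0$, the matrices $\tilde\Sigma^e-\operatorname{diag}(m')$ are positive definite with $f_{ij|S}\ne0$. A complete acyclic graph then gives the second explanation. ∎

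## D Proof of Theorem 4

Let $L\ge1$ be a Lipschitz constant, in the entrywise maximum norm, for determinants of order at most $d+1$ with entries bounded by $5\kappa$. Put
$$\varepsilon=\frac{\lambda}{2(32\nu)^d},\qquad h=\frac{\varepsilon}{4L},\qquad c=\frac h\lambda.$$
Given estimates $\hat\Sigma^e$, accept the independence $(i,j\mid S)$ if some $u\in(h\mathbb Z\cap[0,\kappa])^S$ satisfies
$$|f_{ij|S}(\hat\Sigma^e-\operatorname{diag}(u))|\le\varepsilon/2\quad\text{for all }e.$$
If the independence is true, a grid point within $h$ of $m_S$ gives values at most $2Lh=\varepsilon/2$, so it is accepted.

Suppose it is false, and fix a grid point $u$. The polynomial
$$g_e(z)=f_{ij|S}\big(\Gamma^e+z\operatorname{diag}(m-u)\big)$$
has degree at most $d$ and satisfies $|g_e(0)|\ge\lambda$. Moreover,
$$|f_{ij|S}(\tilde\Sigma^e-\operatorname{diag}(u))|=t_e^{|S|+1}|g_e(1/t_e)|\ge|g_e(1/t_e)|.$$
Acceptance at $u$ therefore requires $|g_e(1/t_e)|\le\varepsilon/2+Lh\le\varepsilon$ for every $e$.

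The Remez inequality states that $\max_{[0,1]}|g|\le(4/|A|)^d\sup_A|g|$ for every polynomial $g$ of degree at most $d$ and every $A\subseteq[0,1]$ of measure $|A|>0$ (Borwein and Erdélyi, 1995, §5.1). So the set $\{z\in[0,1]:|g_e(z)|\le\varepsilon\}$ has measure less than $1/(8\nu)$. The density of $1/t_e$ is at most $4\nu$, so $1/t_e$ lies in this set with probability at most $1/2$.

By independence and a union bound over statements and grid points, the failure probability is at most $p^{d+2}(1+\kappa/h)^d\,2^{-K}$. This is at most $\alpha$ for a suitable $C$. ∎

## E Proof of Theorem 5

Call a subset of $\mathbb R^r$ *thin* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^{r-1}$. The zero set of a nonzero real analytic function on a connected open set is thin. Indeed, at each zero some partial derivative, possibly of order zero, vanishes while its gradient does not, and the implicit function theorem applies.

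We will also use the following observation.

(∗) Adding independent Gaussian noises to $A$ and $B$ neither creates nor destroys an independence of $A$ and $B$ given other variables.

This holds because the conditional characteristic function of $(A,B)$ is multiplied by a nowhere vanishing function of $\omega_A$ and one of $\omega_B$.

**Lemma 3.** *Let $(A,B,W,Y)$ have characteristic function $\varphi$, where $A$ and $B$ are real, $W$ is a possibly empty vector, and $Y\in\mathbb R^r$ with $r\ge1$. Let $\mathcal Z$ be the set of $\delta\in\mathbb R^r$ such that, for some real $a,a'$,*
$$\varphi(\omega)\exp\Big(-\tfrac12\Big(a\omega_A^2+a'\omega_B^2+\sum_{k=1}^r\delta_k\omega_{Y_k}^2\Big)\Big)\tag{8}$$
*is the characteristic function of a law with $A\perp\!\!\!\perp B\mid(W,Y)$. If $\mathcal Z$ is not thin, then the original law satisfies both $A\perp\!\!\!\perp B\mid W$ and $A\perp\!\!\!\perp B\mid(W,Y)$.*

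*Proof.* By (∗), $\mathcal Z$ is the union over $n\in\mathbb N$ of the sets obtained by fixing $a=a'=n$. One of these is not thin. Absorbing that noise into $A$ and $B$, and using (∗) for the conclusion, we may fix $a=a'=0$.

*The domain.* Let $\mathcal D$ be the set of $\delta$ for which (8) is a characteristic function, and let $\mathbb E_\delta$ denote expectation under that law. The set $\mathcal D$ contains $0$ and is closed under increasing any coordinate. Its interior has the latter property too. The interior is therefore connected and contains $(0,\infty)^r$.

No boundary point of $\mathcal D$ exceeds another in every coordinate. If two boundary points differ by $z+t\mathbf 1$ with $z\perp\mathbf 1$, it follows that $|t|\le\|z\|_\infty$. The boundary is thus a Lipschitz graph, and so it is thin. Hence $\mathcal Z\cap\operatorname{int}\mathcal D$ is not thin.

*Analyticity.* For $\delta\in\operatorname{int}\mathcal D$, choose $\delta^0\in\mathcal D$ that is smaller in every coordinate. Let $\gamma_v$ be the density of $\mathcal N(0,\operatorname{diag}v)$. For bounded $g$ put
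$$h_g(y,w)=\mathbb E_{\delta^0}\big[g(A,B)\,\gamma_{\delta-\delta^0}(y-Y)\,\big|\,W=w\big].$$
This is the density of the measure $\mathbb E_\delta[g(A,B)\,1\{(Y,W)\in\cdot\}]$ with respect to $dy\,P_W(dw)$, so it does not depend on the choice of $\delta^0$. Also $h_1>0$ and $h_g/h_1=\mathbb E_\delta[g\mid Y=y,W=w]$.

Let $g=1\{A\le x\}$ and $g'=1\{B\le x'\}$, with $x,x'$ rational. The independence holds at $\delta$ if and only if all the countably many functions
$$F_{g,g'}(\delta)=\iint(h_{gg'}h_1-h_gh_{g'})^2\,dy\,P_W(dw)$$
vanish there.

These functions are real analytic. Indeed, for complex $v$ near $v^0=\delta-\delta^0$, we have $|\gamma_v|\le\text{const}\cdot\gamma_{2v^0}$. Each $h$ is then dominated by a constant times $\mathbb E_{\delta^0}[\gamma_{2v^0}(y-Y)\mid W=w]$, which is bounded and has integral one. So the integral is holomorphic in $v$.

Each $F_{g,g'}$ vanishes on a set that is not thin, so it vanishes on all of $\operatorname{int}\mathcal D$. In particular,
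$$A\perp\!\!\!\perp B\mid(W,Y_t)\quad\text{for all }t>0,$$
where $Y_t=Y+\sqrt t\,\zeta$ and $\zeta$ is an independent standard Gaussian vector.

*The limit $t\to\infty$.* Take $\delta^0=0$ and $\delta=t\mathbf 1$ with $t\in\mathbb N$. For almost every $w$, the identity $h_{gg'}h_1=h_gh_{g'}$ holds for all $y$, by continuity in $y$. At $y=0$,
$$(2\pi t)^{r/2}h_g(0,w)=\mathbb E\big[g\,e^{-|Y|^2/2t}\,\big|\,W=w\big]\longrightarrow\mathbb E[g\mid W=w].$$
The same holds for $g'$, $gg'$ and $1$. Hence $A\perp\!\!\!\perp B\mid W$.

*The limit $t\to0$.* Put $\psi=\mathbb E[g\mid W,Y]$, so that $\mathbb E[g\mid W,Y_t]=\mathbb E[\psi\mid W,Y_t]$. For every bounded continuous function $\chi$,
$$\|\psi-\mathbb E[\psi\mid W,Y_t]\|_2\le\|\psi-\chi(W,Y_t)\|_2\longrightarrow\|\psi-\chi(W,Y)\|_2.$$
The last quantity can be made arbitrarily small, so $\mathbb E[g\mid W,Y_t]\to\psi$ in $L^2$. The same holds for $g'$ and $gg'$. The factorization therefore passes to the limit, which gives $A\perp\!\!\!\perp B\mid(W,Y)$. ∎

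**Lemma 4.** *Let $V_1,\dots,V_q$ be disjoint nonempty sets of variables that together use fewer than $q$ devices, and let $\mathcal Z_l\subseteq\mathbb R^{V_l}$ be thin. For almost every $s$, there are no nonzero numbers $\mu_j$, one for each of these devices, such that $(\mu_{b(k)}/s_k^2)_{k\in V_l}\in\mathcal Z_l$ for all $l$.*

*Proof.* Put $n=\sum_l|V_l|$. If such numbers exist, the $n$ scales involved have the form $s_k=\sqrt{\mu_{b(k)}/\delta_k}$, where $\delta\in\prod_l\mathcal Z_l$ and all the ratios are positive. This expression is locally Lipschitz in $(\mu,\delta)$. These scale vectors are thus covered by countably many Lipschitz images of sets with at most $(q-1)+\sum_l(|V_l|-1)=n-1$ real parameters. They form a null set in $\mathbb R^n$. ∎

**Proof of the theorem.** For admissible $u$, put $\mu=m-u$. The vector $(X^u_k/s_k)_k$ has the same independences as $X^u$, and its characteristic function is
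$$\varphi_Z(\omega)\exp\Big(-\tfrac12\sum_k\frac{\mu_{b(k)}}{s_k^2}\,\omega_k^2\Big).\tag{9}$$
Below we apply Lemma 3 to subvectors of $Z$. This produces finitely many sets $\mathcal Z$, none of which depends on $s$ or $u$. We exclude the corresponding null sets from Lemma 4.

For part 1, both conditioning sets are nonempty. By (9), the two pairs are also marginally dependent under the law of $Z$. Apply Lemma 3 with $W$ empty to $(Z_i,Z_j,Z_S)$ and to $(Z_{i'},Z_{j'},Z_{S'})$. Both sets $\mathcal Z$ are thin. If $u\ne m$, then (9) contradicts Lemma 4 with $V_1=S$, $V_2=S'$ and one device.

For part 2, suppose that the independence fails for $X$ in every experiment. Let $V=\{k\in S:u_k\ne m_k\}$. If $V$ were empty, (9) and (∗) would transfer the independence from $X^u$ to $X$. So $V$ is nonempty. In each experiment, apply Lemma 3 to $(Z_i,Z_j,Z_{S\setminus V},Z_V)$. All $K$ sets $\mathcal Z$ are thin. The $K$ copies of $V$ are disjoint and use only $|V|<K$ devices, so (9) again contradicts Lemma 4. ∎
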